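\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Proving the Hardness of Alternative Feature Selection\\with One Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alternative feature selection asks for several good feature sets with limited overlap.
Bach proved that maximizing the quality of the worst set is $\mathcal{NP}$-hard, even if the quality of a set is the sum of its features' qualities.
That proof imports the hardness of two number-partitioning problems and adds separate reductions for unused features and for overlapping sets.
In this article, we replace the whole chain with one short reduction from \textsc{3-SAT}.
It combines a textbook decimal encoding with a single inequality, which deals with unused and shared features at once.
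The proof covers all of Bach's hardness scenarios and every fixed positive dissimilarity threshold, using only two feature sets and non-negative qualities.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\paragraph{Motivation}

A dataset may support several explanations, each based on different features.
Bach~\cite{bach2023finding} turned the search for such explanations into an optimization problem, called alternative feature selection.
The main theoretical result of that work is that the problem is $\mathcal{NP}$-hard even for additive quality, where one optimal feature set can be found by sorting.
We look for a proof that shows the cause of this hardness directly.

\paragraph{Problem statement}

Each feature has a numeric quality.
One has to choose several sets of features, any two of which may overlap only to a given extent, such that the smallest summed quality is as large as possible.
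The hardness result covers four scenarios, which differ in whether the set sizes are prescribed, features may remain unused, and sets may overlap.
Our goal is to prove all four without assuming that any numeric problem is hard.

\paragraph{Related work}

The only proofs known to us are in~\cite{bach2023finding} and its journal and dissertation versions~\cite{bach2025leveraging, bach2024alternative}.
The proof in~\cite{bach2023finding} cites the hardness of two partitioning problems, which are special cases of the target problem up to a change of sign.
It reaches the other two scenarios by analyzing the structure of optimal solutions.
Section~\ref{sec:related-work} gives details and names the classical ideas we reuse.

\paragraph{Contributions}

Our contribution is two-fold.

First, we give one reduction for all four scenarios.
Its only external ingredient is the $\mathcal{NP}$-completeness of \textsc{3-SAT}.

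Second, we remove the structural analysis.
One inclusion--exclusion inequality determines the exact quality of the sets in a solution, and the decimal digits of this quality yield a satisfying assignment.
We never need to determine which features are shared or left out.

\paragraph{Outline}

Section~\ref{sec:fundamentals} defines the problem.
Section~\ref{sec:hardness} states and proves the result.
Section~\ref{sec:related-work} compares the proof to earlier ones, and Section~\ref{sec:conclusion} closes with an outlook.
Appendix~\ref{sec:appendix} extends the result to each fixed number of alternatives.

\section{Fundamentals}
\label{sec:fundamentals}

This section fixes the notation (cf.~Section~\ref{sec:fundamentals:notation}) and the two problems that our reduction connects (cf.~Section~\ref{sec:fundamentals:problems}).

\subsection{Notation}
\label{sec:fundamentals:notation}

There are $n$~features.
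As in the complexity analysis of~\cite{bach2023finding}, the \emph{univariate quality}~$q(f)$ of each feature~$f$ is part of the input.
We take it to be a rational number in binary encoding.
A feature set~$F$ has the quality $Q(F) = \sum_{f \in F} q(f)$.

Two feature sets $F$ and $G$ are \emph{alternatives} for a threshold $\tau \in [0,1]$ if their Dice dissimilarity $1 - 2|F \cap G| / (|F| + |G|)$ is at least~$\tau$.
For sets of size~$k$, this condition is equivalent to
\begin{equation}
	|F \cap G| \leq k - \lceil \tau k \rceil .
	\label{eq:overlap}
\end{equation}
For $\tau = 1$, the condition means that the sets are disjoint, whatever their sizes.
Our statements for $\tau = 1$ therefore also hold for any other dissimilarity measure that equals~1 exactly on disjoint sets.

\subsection{Decision Problems}
\label{sec:fundamentals:problems}

We use the decision version of Bach's optimization problem:
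\begin{definition}[Simultaneous search with min-aggregation]
	Given feature qualities, a number of alternatives~$a$, a threshold~$\tau$, a bound~$B$, and optionally a size~$k$, decide whether there are $a+1$ feature sets (of size~$k$, if given) that are pairwise alternatives and each have a quality of at least~$B$.
	\label{def:search}
\end{definition}
In \textsc{3-SAT}, one is given Boolean variables and clauses, each clause being a set of three literals.
The question is whether some assignment makes at least one literal of every clause true.
This problem is $\mathcal{NP}$-complete~\cite{cook1971complexity}, \cite[Theorem~3.1]{garey1979computers}.

\section{Hardness of Alternative Feature Selection}
\label{sec:hardness}

We first state the result (cf.~Section~\ref{sec:hardness:result}), then prove it (cf.~Section~\ref{sec:hardness:proof}), and finally comment on its scope (cf.~Section~\ref{sec:hardness:scope}).

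\subsection{Result}
\label{sec:hardness:result}

\begin{proposition}[Hardness in all scenarios]
	Simultaneous search with min-aggregation (cf.~Definition~\ref{def:search}) is $\mathcal{NP}$-complete for $a = 1$ and non-negative integer qualities in each of the following scenarios:
	\begin{enumerate}[label=(\arabic*), noitemsep]
		\item $\tau = 1$, unconstrained set sizes, and every feature must be selected;
		\item $\tau = 1$, set size~$k$, and $n = (a+1) k$ (complete partitioning);
		\item $\tau = 1$, set size~$k$, and $n > (a+1) k$ (incomplete partitioning);
		\item any fixed rational $\tau \in (0,1)$ and set size~$k$ (overlapping sets).
	\end{enumerate}
	In particular, the general optimization problem is $\mathcal{NP}$-hard.
	\label{prop:main}
\end{proposition}
The four scenarios are those of Propositions~6, 8, 9, and~10 in~\cite{bach2023finding}, and the last sentence is Proposition~7 there.

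\subsection{Proof}
\label{sec:hardness:proof}

\begin{proof}
The feature sets are a certificate for membership in~$\mathcal{NP}$.
For hardness, fix $\tau \in (0,1]$ and take a \textsc{3-SAT} formula.

\medskip\noindent\emph{Construction.}
Let the set~$U$ of features consist of both literals of each variable, two \emph{slack features} $c', c''$ for each clause~$c$, and one further feature~$z$.
Form the \emph{groups}
\[
	\{x, \neg x\} \text{ for each variable } x, \qquad c \cup \{c', c'', z\} \text{ for each clause } c,
\]
number them $C_0, \dots, C_{r-1}$, and give $f \in U$ the quality $q(f) = \sum_{i:\, f \in C_i} 10^i$.

Let $p = |U|$, $k = \lfloor p / \tau \rfloor$, and $t = k - p$.
Since $p - 1 < \tau k \leq p$, the overlap permitted by Equation~\ref{eq:overlap} is~$t$.
Add $p$~\emph{zero features} of quality~0 and $t$~\emph{top features} of quality $H = 10^r$, and set
\[
	B = tH + Q(U)/2 .
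\]
This construction takes polynomial time.
Groups have two or six members, so adding qualities causes no carries in the last $r$~decimal places.
Hence, for every feature set~$F$ and every $i < r$,
\begin{equation}
	\text{the $10^i$-digit of $Q(F)$ is $|F \cap C_i|$, and that of $B$ is $|C_i|/2$.}
	\label{eq:digits}
\end{equation}

\medskip\noindent\emph{From an assignment to feature sets.}
Given a satisfying assignment, let $A$ consist of the true literals and, for each clause with $j \in \{1,2,3\}$ true literals, $3 - j$ of its slack features.
Then $A$ contains half of each group, so $Q(A) = Q(U \setminus A) = Q(U)/2$.
Distribute the $p$~zero features between $A$ and $U \setminus A$ such that both reach size~$p$, and add all top features to both.
The resulting sets have size~$k$, overlap~$t$, and quality~$B$, and together they use every feature.

\medskip\noindent\emph{From feature sets to an assignment.}
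Let $F$ and $G$ be any feature sets of quality at least~$B$ with $|F \cap G| \leq t$.
All feature qualities lie in $[0, H]$, so
\begin{equation}
	Q(F) + Q(G) = Q(F \cup G) + Q(F \cap G) \leq \bigl(Q(U) + tH\bigr) + tH = 2B .
	\label{eq:key}
\end{equation}
Thus, $Q(F) = B$.
By Equation~\ref{eq:digits}, $F$ contains half of each group, and then so does $U \setminus F$.
One of these two sets omits~$z$.
It contains exactly one literal of each variable, which defines an assignment.
It also contains three members of each clause's group, of which at most two are slack features.
Hence, the assignment satisfies every clause.

\medskip\noindent\emph{Scenarios.}
The second direction assumes nothing about set sizes or unused features.
For $\tau = 1$, we have $t = 0$ and $n = 2k$, which proves (1) and~(2).
One more zero feature, left unused in the first direction, gives~(3).
Choosing $\tau < 1$ gives~(4).
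\end{proof}

\begin{example}[Reduction]
	For the single clause $c = \{x_1, x_2, x_3\}$, the literals $x_1, x_2, x_3$ get the qualities 1001, 1010, 1100, their negations get 1, 10, 100, and $c', c'', z$ get 1000 each.
	Thus, $p = 9$ and $Q(U) = 6222$.
	With $\tau = 3/4$, we obtain $k = 12$, $t = 3$, and $B = 33111$.
	Making only $x_1$ true splits~$U$ into $\{x_1, \neg x_2, \neg x_3, c', c''\}$ and $\{\neg x_1, x_2, x_3, z\}$, both of quality~3111.
	These sets receive four and five zero features, respectively, and share the three top features.
\end{example}

\subsection{Scope}
\label{sec:hardness:scope}

\paragraph{Parameters}

Hardness for $a = 1$ and fixed~$\tau$ implies hardness if these parameters belong to the input.
In Scenarios~(1)--(3), the problem also remains in~$\mathcal{NP}$ for arbitrary~$a$, since a certificate only has to list the at most~$n$ non-empty sets.
Further, the proof works unchanged with $\tau = p/(p+1)$, which gives $t = 1$.
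This is the overlap that~\cite{bach2023finding} treats in detail.
The value $\tau = 0$ has to be excluded, as repeating the $k$~best features is optimal then.

\paragraph{Limitations}

Our qualities are exponentially large, so we prove ordinary $\mathcal{NP}$-hardness, which is what the propositions in~\cite{bach2023finding} state.
We do not reprove the strong $\mathcal{NP}$-hardness known for number partitioning with an unbounded number of sets~\cite{garey1979computers}.
The approximation guarantees in~\cite{bach2023finding} are separate results and not our subject.

\section{Related Work}
\label{sec:related-work}

We compare our proof to the earlier one (cf.~Section~\ref{sec:related-work:afs}), credit its ingredients (cf.~Section~\ref{sec:related-work:partitioning}), and mention a neighboring problem (cf.~Section~\ref{sec:related-work:diversity}).

\subsection{Alternative Feature Selection}
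\label{sec:related-work:afs}

The problem and its hardness are due to Bach~\cite{bach2023finding}; see also~\cite{bach2025leveraging, bach2024alternative}.
The proof in~\cite{bach2023finding} consists of four reductions.
Scenario~(1) follows from \textsc{Multiprocessor Scheduling} by negating all numbers.
The hardness of that problem is cited from~\cite{garey1979computers}, where it is derived from \textsc{3-SAT} via \textsc{3-Dimensional Matching} and \textsc{Partition}.
Scenario~(2) rests on a second cited result, the hardness of \textsc{$k$-Partitioning}~\cite{babel1998thek}.
Scenario~(3) adds a poor feature and uses an exchange argument to remove it from an optimal solution.
Scenario~(4) adds a dominant feature and argues that it must occur in every set; a subsequent remark describes the adaptation to other thresholds.

We take the idea of filling the permitted overlap with high-quality features from that proof.
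However, Equation~\ref{eq:key} replaces both the exchange argument and the forcing argument, and neither cited hardness result is needed.

\subsection{Number Partitioning and Set Splitting}
\label{sec:related-work:partitioning}

The other gadgets are classical as well.
Storing constraints in the digits of large numbers goes back to Karp~\cite{karp1972reducibility}.
The literal and slack features, with target digits 1 and~3, are those of the textbook reduction from \textsc{3-SAT} to \textsc{Subset Sum}~\cite{sipser2013introduction}.
Adding one common element~$z$ to all clauses is the usual way to pass from satisfiability to its not-all-equal version.
Halving every group is a form of set splitting; \cite[Appendix~A]{spielman2022hardness} sketches a route from \textsc{3-SAT} to such a problem.
Padding with zeros to equalize set sizes is folklore.
Our part is to combine these gadgets in one instance for which Equation~\ref{eq:key} is tight, so that the same argument serves all scenarios.

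\subsection{Diverse Solutions}
\label{sec:related-work:diversity}

Fomin et al.~\cite{fomin2021diverse} show by a reduction from \textsc{3-Partition} that finding diverse bases is strongly $\mathcal{NP}$-complete even in uniform matroids, whose bases are the sets of a fixed size.
In their problem, weights measure the difference between two sets.
In ours, weights measure the quality of each set, while the difference is unweighted.

\section{Conclusions and Future Work}
\label{sec:conclusion}

\subsection{Conclusions}

We derived the hardness of alternative feature selection with min-aggregation directly from \textsc{3-SAT}.
One construction and one inequality cover free and prescribed set sizes, unused features, and every fixed positive dissimilarity threshold.

\subsection{Future Work}

Our proof relies on both sets having to reach the bound~$B$.
Hence, it does not apply to maximizing the summed quality of overlapping sets, whose complexity was left open in~\cite{bach2023finding}.

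\appendix

\section{Appendix}
\label{sec:appendix}

Proposition~\ref{prop:main} does not depend on the following extension, which shows that fixing a larger number of alternatives does not help.
Here, we use the forcing argument of~\cite{bach2023finding} and the standard device of one filler number per additional set.

\begin{proposition}[Hardness for each number of alternatives]
	Proposition~\ref{prop:main} holds for every fixed $a \geq 1$.
\end{proposition}
\begin{proof}
Membership in~$\mathcal{NP}$ is as before.
Keep $U$, its qualities, $p$, $k$, and~$t$, and let $b = Q(U)/2 > 0$.
Add to~$U$ a total of $a - 1$ \emph{fillers} of quality~$b$, $ap - a + 1$ zero features, and $t$~top features, now of quality $H = (a+1) b$.
Set $B = tH + b$.
There are $(a+1) p + t$ features.

Given a satisfying assignment, $A$, $U \setminus A$, and the individual fillers are $a+1$ disjoint sets of quality~$b$.
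Fill each to size~$p$ with its own zero features, and add all top features to each.
This solution uses every feature.

Conversely, take $a+1$ sets of quality at least~$B$ with pairwise overlap at most~$t$.
The non-top features have total quality~$H$, so a set lacking a top feature has quality at most $tH < B$.
Thus, all sets contain all $t$~top features, and their remainders are disjoint.
Each remainder has quality at least~$b$, out of a total of $(a+1) b$, so each has quality exactly~$b$.
Some remainder contains no filler.
Its digits show that it contains half of each group, which yields a satisfying assignment as before.
Scenario~(3) again takes one more zero feature.
\end{proof}

\end{document}
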